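# ON LOWER SEMICONTINUITY OF THE SOLUTION MAP IN QUADRATIC PROGRAMMING UNDER STRUCTURED PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give necessary and sufficient conditions for the lower semicontinuity of the global solution map of the possibly nonconvex problem

$$\text{Minimize } c^Tx+\tfrac12x^TDx\quad\text{subject to } Ax\ge b,$$

when $c$ is perturbed freely, while $D$ and the rows of $(A,b)$ vary independently in prescribed convex polyhedra. This covers every pattern of fixed, free and one-sidedly perturbed entries of $D$, $A$ and $b$. The conditions involve only the nominal data and the admissible directions. The main one is a lexicographic condition on orthonormal systems of at most $n$ vectors, where $n$ is the number of variables, and shorter systems do not suffice. Tam's theorem on total perturbations is a special case.

*Mathematics subject classification.* 90C31, 90C20, 90C26.

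*Key words and phrases.* Quadratic programming, solution map, lower semicontinuity, structured perturbation, copositivity.

## 1. Introduction

Let $D$ be a symmetric $n\times n$ matrix, $A$ an $m\times n$ matrix with rows $a_1^T,\dots,a_m^T$, $c\in\mathbf R^n$ and $b\in\mathbf R^m$. The data $p=(D,A,c,b)$ define the problem $(P)$:

$$\text{Minimize}\quad f_p(x):=c^Tx+\tfrac12x^TDx\qquad\text{subject to}\quad Ax\ge b.$$

We write $\Delta(A,b)$ for its feasible set and $\mathrm{sol}(p)$ for its set of global solutions. Fix a convex polyhedron $\mathcal D$ of symmetric matrices containing $D$, and convex polyhedra $\mathcal A_i\subset\mathbf R^{n+1}$ containing $(a_i,b_i)$. We study the map $\mathrm{sol}(\cdot)$ on the set of *admissible data*

$$\mathcal P=\{(D',A',c',b'):\ D'\in\mathcal D,\ \ c'\in\mathbf R^n,\ \ (a_i',b_i')\in\mathcal A_i\ (i=1,\dots,m)\}.\tag{1.1}$$

An unperturbed constraint corresponds to a singleton $\mathcal A_i$. In particular, the model includes the problem $(P_+)$ with constraints $Ax\ge b$, $x\ge0$, where the sign constraints are $n$ additional fixed rows.

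Tam [13, Theorem 3.1] treated $(P_+)$ with all of $D,A,c,b$ perturbed freely. He proved that the solution map is lower semicontinuous exactly when the constraints are regular (some $x\ge0$ satisfies $Ax>b$), the solution is unique, and $v^TDv>0$ for every nonzero recession direction $v$ of the feasible set. Phu and Yen [11] studied general inequality constraints, again with all data perturbed; see also the book [8]. Lee, Tam and Yen [9] characterized lower semicontinuity when only $(c,b)$ is perturbed. Other work concerns classes of problems that we do not consider: conic constraints [10], convex quadratic constraints [14], Hilbert spaces [3], and linear perturbations of a general objective on a fixed set [7].

To our knowledge, no characterization has been given for general patterns between those of [9] and [13]. Such patterns arise whenever a model has structural zeros or exactly known coefficients. The necessity of strict copositivity in [13] rests on subtracting a multiple of the unit matrix from $D$, which a pattern may forbid. On the other hand, once some entries of $A$ move, the nominal recession cone no longer gives enough information. Moving far in one direction loosens some perturbed constraints, which opens a second direction, which loosens further constraints, and so on. We record this process by a *chain* of directions.

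In Section 2 we use chains to decide when all admissible problems near a feasible one are bounded below, and we deduce a sufficient condition for upper semicontinuity. The closest results are Eaves' boundedness criterion for a single quadratic program [5] and the description by Dickinson and Hildebrand [2] of the directions in which a matrix remains copositive on the fixed cone $\mathbf R^n_+$. In Section 3 we prove the main theorem, which characterizes lower semicontinuity for every set (1.1). The successive extraction of orthogonal limit directions from a sequence, used in several proofs, is a known device; see, for example, [4].

We use the following notation. Choose finite sets $\mathcal H$ and $G_i$ that generate the cones of feasible directions of $\mathcal D$ at $D$ and of $\mathcal A_i$ at $(a_i,b_i)$. We require that each of these sets contains $0$ and lies in the unit ball. Put

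$$E_i=\{e\in\mathbf R^n:(e,\beta)\in G_i\text{ for some }\beta\}.$$

Let $\mathcal P_\varepsilon$ consist of all $p'=(D',A',c',b')$ with

$$D'\in D+\varepsilon\,\mathrm{conv}\,\mathcal H,\qquad (a_i',b_i')\in(a_i,b_i)+\varepsilon\,\mathrm{conv}\,G_i,\qquad\|c'-c\|\le\varepsilon .$$

These sets increase with $\varepsilon$. By polyhedrality, those with small $\varepsilon>0$ form a base of neighborhoods of $p$ in $\mathcal P$.

For a matrix or a row vector $M$, we write $M\succ0$ if its first nonzero entry, reading row by row, is positive. The symbols $\succeq$, $\prec$, $\preceq$ have the corresponding meanings. "For small $\delta$" means "for all sufficiently small $\delta>0$". Unless $M=N=0$, either $M+\delta N\succ0$ for small $\delta$, or $M+\delta N\prec0$ for small $\delta$. The sign is that of the first nonzero term of $M_{11},N_{11},M_{12},N_{12},\dots$, so it can be read off from $M$ and $N$.

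## 2. Boundedness from below and upper semicontinuity of the solution map

**Definition 2.1.** Let $V=(v_1,\dots,v_r)$ be a matrix with orthonormal columns in $\mathbf R^n$, $0\le r\le n$. Row $i$ is *released* by $V$ if there is $e\in E_i$ such that $(a_i+\delta e)^TV\succ0$ for small $\delta$. Let $I(V)$ be the set of rows not released by $V$. We call $V$ a *chain* of length $r$ if $a_i^TV=0$ for all $i\in I(V)$, and we then put

$$F(V)=\{w\in\mathbf R^n:a_i^Tw\ge b_i\text{ for all }i\in I(V)\}.$$

The empty matrix $\emptyset$ is a chain that releases no row. We say that $W$ *extends* $V$ if $V$ consists of the first columns of $W$, allowing $W=V$. In that case $I(W)\subset I(V)$, and if a row $i\in I(V)$ is released by $W$ through $e$, then $a_i^TV=e^TV=0$. It follows that initial segments of chains are chains. It also follows that, for a chain $V$ and a unit vector $v$ orthogonal to its columns,

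$$(V,v)\text{ is a chain}\iff a_i^Tv\ge0\ \text{ for all } i\in I(V).\tag{2.1}$$

In particular, the chains of length one are the unit vectors $v$ with $Av\ge0$.

**Definition 2.2.** The *chain condition* holds at $p$ if every chain $V=(v_1,\dots,v_r)$ with $r\ge1$ has the following two properties:

(C1) for each $H\in\mathcal H$, one has $V^T(D+\delta H)V\succeq0$ for small $\delta$;

(C2) if $v_1^TDV=0$, then $v_1^T(Dw+c)>0$ for all $w\in F(V)$.

No uniformity with respect to $V$ or $w$ is required here. The next theorem shows that a uniform estimate nevertheless follows.

**Theorem 2.1.** *Let $\Delta(A,b)\neq\emptyset$. The following are equivalent:*

(i) *the chain condition holds at $p$;*

(ii) *there is $\varepsilon>0$ such that $f_{p'}(x)\ge\varepsilon\|x\|$ whenever $p'\in\mathcal P_\varepsilon$, $x\in\Delta(A',b')$ and $\|x\|\ge1/\varepsilon$;*

(iii) *there is $\varepsilon>0$ such that $f_{p'}$ is bounded below on $\Delta(A',b')$ for each $p'\in\mathcal P_\varepsilon$.*

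The proof rests on six lemmas. The first turns a chain into a feasible curve of a nearby problem.

**Lemma 2.1.** *Let $V$ be a chain of length $r\ge1$, let $w\in F(V)$, and put*

$$x(t)=w+\sum_{j=1}^rt^{\omega_j}v_j,\qquad\omega_j=1+2^{-j}.$$

*For $i\notin I(V)$ choose $(e_i,\beta_i)\in G_i$ such that row $i$ is released through $e_i$. For $i\in I(V)$ put $(e_i,\beta_i)=0$. Let $(A_\delta,b_\delta)$ have the rows $(a_i,b_i)+\delta(e_i,\beta_i)$.*

(i) *For small $\delta$ one has $A_\delta v_1\ge0$ and, for all large $t$, $A_\delta x(t)\ge b_\delta$ and $A_\delta(x(t)-w)\ge0$.*

(ii) *If $Q$ is symmetric and $V^TQV\prec0$, then $t^{-2}x(t)^TQx(t)\to-\infty$ as $t\to\infty$. The same holds with $x(t)-w$ in place of $x(t)$.*

*Proof.* (i) Rows in $I(V)$ are unperturbed and satisfy $a_i^TV=0$ and $a_i^Tw\ge b_i$. For any other row, $(a_i+\delta e_i)^TV\succ0$. Hence $(a_i+\delta e_i)^Tv_1\ge0$ and $(a_i+\delta e_i)^T(x(t)-w)\to+\infty$.

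(ii) By symmetry, the first nonzero entry of $V^TQV$ is in a position $(j,l)$ with $j\le l$. Every later position $(j',l')$ with $j'\le l'$ satisfies $\omega_{j'}+\omega_{l'}<\omega_j+\omega_l$. This is clear for $j'=j$, and for $j'>j$ it follows from $2^{-j'}+2^{-l'}\le2^{-j}$. The terms containing $w$ are $O(t^{3/2})$. So the leading term is a negative multiple of $t^{\omega_j+\omega_l}$, and $\omega_j+\omega_l>2$. ∎

For a chain $V$ and $\varepsilon>0$, define

$$\varphi_i^V(\varepsilon,x)=a_i^Tx+\varepsilon\max\{e^Tx:\ e\in E_i,\ e^TV=0\},$$

$$K_\varepsilon(V)=\{x:\varphi_i^V(\varepsilon,x)\ge0\ \ \forall i\in I(V)\},\qquad F_\varepsilon(V)=\{x:\varphi_i^V(\varepsilon,x)\ge b_i-\varepsilon\ \ \forall i\in I(V)\}.$$

Both sets are closed and invariant under translation by vectors of $\mathrm{span}\,V$. They increase with $\varepsilon$, because $0\in E_i$. The set $K_\varepsilon(V)$ is a cone, in general not convex.

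**Lemma 2.2.** *Let $V$ be a chain, let $\varepsilon_k\downarrow0$, and let $y_k$ be the orthogonal projection of a point $x_k$ onto $(\mathrm{span}\,V)^\perp$. Suppose that $y_k\ne0$ and $y_k/\|y_k\|\to v$.*

(i) *If $x_k\in K_{\varepsilon_k}(V)$ for all $k$, then $(V,v)$ is a chain and $x_k\in K_{\varepsilon_k}(V,v)$ for large $k$.*

(ii) *If $x_k\in F_{\varepsilon_k}(V)$ for all $k$ and $\|y_k\|\to\infty$, then $(V,v)$ is a chain and $x_k\in F_{\varepsilon_k}(V,v)$ for large $k$.*

*Proof.* By translation invariance we may take $x_k=y_k$. Dividing the defining inequalities by $\|y_k\|$ and passing to the limit gives $a_i^Tv\ge0$ for $i\in I(V)$. By (2.1), $W=(V,v)$ is a chain.

Let $i\in I(W)$, and let $e\in E_i$ satisfy $e^TV=0$. Since $a_i^TW=0$ and row $i$ is not released, $e^Tv\le0$. If $e^Tv<0$, then $e^Ty_k<0$ for large $k$, so $e$ does not attain the maximum in $\varphi_i^V(\varepsilon_k,y_k)$. Hence $\varphi_i^W(\varepsilon_k,y_k)=\varphi_i^V(\varepsilon_k,y_k)$ for large $k$, which proves both assertions. ∎

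**Lemma 2.3.** *For a chain $V$, a number $\varepsilon>0$ and a matrix $B$ with $n$ columns, there is $\kappa>0$ such that*

$$\mathrm{dist}\,(x,K_\varepsilon(V)\cap\ker B)\le\begin{cases}\kappa\|Bx\|&\text{if }x\in K_\varepsilon(V),\\ \kappa(1+\|Bx\|)&\text{if }x\in F_\varepsilon(V).\end{cases}$$

*Proof.* Hoffman's theorem [6] states that the distance from a point to the solution set of a consistent finite linear system is at most a constant, depending only on the system, times the violation of the system at that point. Given $x$, let $e_i$ attain the maximum in $\varphi_i^V(\varepsilon,x)$, and apply this theorem to

$$(a_i+\varepsilon e_i)^Tz\ge0\quad(i\in I(V)),\qquad Bz=0 .$$

The solution set contains $0$ and lies in $K_\varepsilon(V)\cap\ker B$. In the first case $x$ satisfies all the inequalities. In the second it violates the $i$th by at most $|b_i|+\varepsilon$. Only finitely many systems occur, so one constant serves for all $x$. ∎

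For $H\in\mathcal H$, call a chain $V$ *$H$-null* if $V^TDV=V^THV=0$, and put

$$U(V,H)=\{x:V^TDx=V^THx=0\}.$$

The empty chain is $H$-null, and $U(\emptyset,H)=\mathbf R^n$. An $H$-null chain is also $0$-null, and $\mathrm{span}\,V\subset U(V,H)\subset U(V,0)$.

**Lemma 2.4.** *Assume the chain condition. Let $H\in\mathcal H$, and let $W=(V,v)$ be an $H$-null chain. Then there is $\varepsilon>0$ such that*

$$v^T(D+\delta H)x\ge0\qquad\text{for all }x\in K_\varepsilon(W)\cap U(V,H),\ \delta\in[0,\varepsilon].$$

*Proof.* Otherwise there are $\varepsilon_k\downarrow0$, $\delta_k\in[0,\varepsilon_k]$ and $x_k\in K_{\varepsilon_k}(W)\cap U(V,H)$ with $v^T(D+\delta_kH)x_k<0$. If $v^TDx_k<0$ for infinitely many $k$, pass to those $k$ and replace $H$ by $0$. If not, then $v^THx_k<0$ for large $k$. In either case we may assume

$$v^T(D+\delta_kH)x_k<0,\qquad v^THx_k\le0.\tag{2.2}$$

Consider the chains $W'$ that extend $W$, have all columns in $U(W,H)$, and satisfy $x_k\in K_{\varepsilon_k}(W')$ for infinitely many $k$. The chain $W$ is one of them. Choose a longest one and pass to the corresponding subsequence.

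The projections $y_k$ of $x_k$ onto $(\mathrm{span}\,W')^\perp$ belong to $U(V,H)$ and satisfy (2.2). Thus $y_k\ne0$, and we may assume $y_k/\|y_k\|\to v'$. Then $v'\in U(V,H)$, $v^TDv'\le0$ and $v^THv'\le0$. By Lemma 2.2, $W''=(W',v')$ is a chain and $x_k\in K_{\varepsilon_k}(W'')$ for large $k$.

Let $r$ be the length of $V$. The first $r$ rows of $(W'')^T(D+\delta H)W''$ vanish, and the next row is

$$(0,\dots,0,\ v^TDv'+\delta\,v^THv').$$

By (C1), $v^TDv'=v^THv'=0$. Hence $v'\in U(W,H)$, contrary to the choice of $W'$. ∎

**Lemma 2.5.** *Assume the chain condition. Let $H\in\mathcal H$, and let $V$ be an $H$-null chain, possibly empty. Then there is $\varepsilon>0$ such that*

$$x^T(D+\delta H)x\ge0\qquad\text{for all }x\in K_\varepsilon(V)\cap U(V,H),\ \delta\in[0,\varepsilon].$$

*Proof.* We use downward induction on the length $r$ of $V$, for all $H\in\mathcal H$ at once. If $r=n$, then $D=H=0$ and the assertion is trivial.

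Let $r<n$ and suppose that the assertion fails. There are $\varepsilon_k\downarrow0$, $\delta_k\in[0,\varepsilon_k]$ and $x_k\in K_{\varepsilon_k}(V)\cap U(V,H)$ with $x_k^T(D+\delta_kH)x_k<0$. If $x_k^TDx_k<0$ for infinitely many $k$, pass to those $k$ and replace $H$ by $0$. As before, we may therefore assume

$$x_k^T(D+\delta_kH)x_k<0,\qquad x_k^THx_k\le0.\tag{2.3}$$

On $U(V,H)$ both quadratic forms are invariant under translation by vectors of $\mathrm{span}\,V$. So we may also assume that the $x_k$ are unit vectors orthogonal to $\mathrm{span}\,V$ and that $x_k\to v\in U(V,H)$.

By Lemma 2.2, $W=(V,v)$ is a chain and $x_k\in K_{\varepsilon_k}(W)$ for large $k$. The only entries of $W^TDW$ and $W^THW$ that can be nonzero are $v^TDv\le0$ and $v^THv\le0$. By (C1) both vanish, so $W$ is $H$-null.

Choose $\varepsilon>0$ for which both Lemma 2.4 and the induction hypothesis apply to $W$ and $H$. Put

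$$Q=D+\tfrac\varepsilon2H,\qquad u_k=x_k-v,\qquad\sigma_k=v^TQu_k .$$

Then $u_k\to0$, and $u_k\in K_\varepsilon(W)\cap U(V,H)$ for large $k$. By Lemma 2.4, the numbers $v^TDu_k$ and $v^T(D+\varepsilon H)u_k$ are nonnegative. Their mean is $\sigma_k$, so

$$\sigma_k\ge0,\qquad|v^TDu_k|+|v^THu_k|\le(2+2/\varepsilon)\sigma_k .$$

Apply Lemma 2.3 to $W$, with $B$ formed by the rows of $W^TD$ and $W^TH$. It gives a constant $\kappa'$ and points $z_k\in K_\varepsilon(W)\cap U(W,H)$ with $\|u_k-z_k\|\le\kappa'\sigma_k$. In particular, $z_k\to0$. By the induction hypothesis, $z_k^TQz_k\ge0$. Therefore, for large $k$,

$$x_k^TQx_k=2\sigma_k+z_k^TQz_k+(u_k-z_k)^TQ(u_k+z_k)\ge\sigma_k\bigl(2-\kappa'\|Q\|\,\|u_k+z_k\|\bigr)\ge0 .$$

But (2.3) gives $x_k^TQx_k<0$ as soon as $\delta_k\le\varepsilon/2$, a contradiction. ∎

**Lemma 2.6.** *Assume the chain condition. Let $v$ be a chain of length one with $v^TDv=0$. If $\varepsilon_k\downarrow0$ and $u_k\in F_{\varepsilon_k}(v)$, then $\liminf_k v^T(Du_k+c)>0$.*

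*Proof.* If not, we may assume $\limsup_kv^T(Du_k+c)\le0$. Choose a longest chain $W$ with first column $v$ such that $v^TDW=0$ and $u_k\in F_{\varepsilon_k}(W)$ for infinitely many $k$, and pass to that subsequence. The projections $y_k$ of $u_k$ onto $(\mathrm{span}\,W)^\perp$ satisfy $y_k\in F_{\varepsilon_k}(W)$ and $v^TDy_k=v^TDu_k$.

A cluster point $w$ of $\{y_k\}$ would belong to $F(W)$ and satisfy $v^T(Dw+c)\le0$, contrary to (C2). Hence $\|y_k\|\to\infty$, and we may assume $y_k/\|y_k\|\to v'$. Then $v^TDv'\le0$. By Lemma 2.2, $(W,v')$ is a chain and $u_k\in F_{\varepsilon_k}(W,v')$ for large $k$. Property (C1) with $H=0$ gives $v^TDv'=0$, contrary to the choice of $W$. ∎

**Proof of Theorem 2.1.** The implication (ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose that (C1) fails for $V$ and $H$. Then $V^T(D+\delta H)V\prec0$ for small $\delta$. Apply Lemma 2.1 with any $w\in\Delta(A,b)\subset F(V)$. Since $c^Tx(t)=O(t^{3/2})$, the problem with data $(D+\delta H,A_\delta,c,b_\delta)\in\mathcal P_\delta$ is unbounded below for small $\delta$.

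Suppose next that (C2) fails for $V$ and $w$. For small $\delta$, Lemma 2.1 provides a point $y=x(t)$ with $y+sv_1\in\Delta(A_\delta,b_\delta)$ for all $s\ge0$. Put $p'=(D,A_\delta,c-\delta v_1,b_\delta)\in\mathcal P_\delta$. Since $v_1^TDV=0$,

$$f_{p'}(y+sv_1)=f_{p'}(y)+s\bigl(v_1^T(Dw+c)-\delta\bigr)\to-\infty\qquad(s\to\infty).$$

In both cases (iii) fails.

(i) ⇒ (ii). If (ii) fails, there are $\varepsilon_k\downarrow0$, $p_k\in\mathcal P_{\varepsilon_k}$ and points $x_k$ feasible for $p_k$ such that

$$t_k:=\|x_k\|\to\infty,\qquad f_{p_k}(x_k)<\varepsilon_kt_k .$$

We may assume that $x_k/t_k\to v$ and that the same $H\in\mathcal H$ minimizes $x_k^THx_k$ over $\mathcal H$ for all $k$. As $0\in\mathcal H$, we have $x_k^THx_k\le0$. It follows that $v^TDv\le0$, that $v^THv\le0$, and that for every fixed $\delta>0$,

$$c^Tx_k+\tfrac12x_k^T(D+\delta H)x_k<2\varepsilon_kt_k\qquad\text{for large }k.\tag{2.4}$$

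The $i$th constraint of $p_k$ is a convex combination of the inequalities $(a_i+\varepsilon_ke)^Tx\ge b_i+\varepsilon_k\beta$ with $(e,\beta)\in G_i$. So $x_k$ satisfies at least one of them. Since $|\beta|\le1$, this gives $x_k\in F_{\varepsilon_k}(\emptyset)$. By Lemma 2.2, $v$ is a chain, and

$$u_k:=x_k-t_kv\in F_{\varepsilon_k}(v)\ \text{ for large }k,\qquad\|u_k\|=o(t_k).$$

By (C1), $v$ is $H$-null. Lemmas 2.4 and 2.5 give $\varepsilon>0$ such that

$$v^T(D+\varepsilon H)x\ge0\qquad\text{for }x\in K_\varepsilon(v),\tag{2.5}$$

$$z^T(D+\delta H)z\ge0\qquad\text{for }z\in Z:=K_\varepsilon(v)\cap U(v,H),\ \delta\in[0,\varepsilon].\tag{2.6}$$

Put $\gamma_k=v^T(Du_k+c)$ and $\eta_k=\gamma_k+\varepsilon v^THu_k$. After discarding finitely many terms, we have $u_k\in F_\varepsilon(v)$ and, by Lemma 2.6, $\gamma_k\ge\gamma$ for some $\gamma>0$. By Lemma 2.3 with $B=0$, the distances from $u_k$ to $K_\varepsilon(v)$ are bounded. So (2.5) gives $\eta_k\ge-M$ for some $M>0$, and hence $\eta_k\ge|\eta_k|-2M$.

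Fix $\theta\in(0,\frac12]$ with $2\theta M\le\gamma/4$, and put $Q=D+\theta\varepsilon H$. Then

$$\sigma_k:=v^T(Qu_k+c)=(1-\theta)\gamma_k+\theta\eta_k\ge\tfrac14\gamma_k+\theta|\eta_k| .$$

Consequently

$$\sigma_k\ge\gamma/4,\qquad1+|v^TDu_k|+|v^THu_k|=O(\sigma_k).$$

By Lemma 2.3 there are $z_k\in Z$ with $\|u_k-z_k\|=O(\sigma_k)$. The definition of $\sigma_k$ shows that $\sigma_k=o(t_k)$, so $\|u_k+z_k\|=o(t_k)$. Using $v^TQv=0$ and (2.6), we obtain, for large $k$,

$$\begin{aligned}c^Tx_k+\tfrac12x_k^TQx_k&=t_k\sigma_k+c^Tu_k+\tfrac12z_k^TQz_k+\tfrac12(u_k-z_k)^TQ(u_k+z_k)\\&\ge t_k\sigma_k(1-o(1))\ \ge\ \gamma t_k/8 .\end{aligned}$$

This contradicts (2.4) with $\delta=\theta\varepsilon$. ∎

To pass from boundedness to continuity, we need a substitute for the set of strictly feasible points. Put

$$\Delta_*=\{x\in\Delta(A,b):\ e^Tx\ge\beta\ \text{ whenever }a_i^Tx=b_i\text{ and }(e,\beta)\in G_i\}.$$

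Each point of $\Delta_*$ remains feasible for all $p'\in\mathcal P$ sufficiently near $p$.

**Definition 2.3.** The map $\mathrm{sol}(\cdot)$ is *upper semicontinuous at $p$ relative to $\mathcal P$* if every open set containing $\mathrm{sol}(p)$ contains $\mathrm{sol}(p')$ for all $p'\in\mathcal P$ near $p$.

**Theorem 2.2.** *Suppose that the chain condition holds at $p$ and that $\mathrm{sol}(p)\cap\mathrm{cl}\,\Delta_*\ne\emptyset$. Then $\mathrm{sol}(p')\neq\emptyset$ for all $p'\in\mathcal P$ near $p$, and $\mathrm{sol}(\cdot)$ is upper semicontinuous at $p$ relative to $\mathcal P$.*

*Proof.* Take $x^0\in\Delta_*$. For $p'\in\mathcal P$ near $p$, the closed set

$$\{x\in\Delta(A',b'):f_{p'}(x)\le f_p(x^0)+1\}$$

contains $x^0$. By Theorem 2.1(ii), it lies in a ball independent of $p'$. So $\mathrm{sol}(p')$ is nonempty and lies in that ball.

It remains to show that $x\in\mathrm{sol}(p)$ whenever $p_k\to p$ in $\mathcal P$, $x_k\in\mathrm{sol}(p_k)$ and $x_k\to x$. Clearly $x\in\Delta(A,b)$. For $y\in\Delta_*$ we have $f_{p_k}(x_k)\le f_{p_k}(y)$ for large $k$, so $f_p(x)\le f_p(y)$. This inequality extends to all $y\in\mathrm{cl}\,\Delta_*$, and that set contains a solution of $(P)$. ∎

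## 3. Lower semicontinuity of the solution map

**Definition 3.1.** The map $\mathrm{sol}(\cdot)$ is *lower semicontinuous at $p$ relative to $\mathcal P$* if $\mathrm{sol}(p)\ne\emptyset$ and every open set meeting $\mathrm{sol}(p)$ meets $\mathrm{sol}(p')$ for all $p'\in\mathcal P$ near $p$.

We now come to the main theorem.

**Theorem 3.1.** *Let $\mathcal P$ be any set of the form (1.1). The solution map of $(P)$ is lower semicontinuous at $p$ relative to $\mathcal P$ if and only if*

(a) $\mathrm{sol}(p)\subset\mathrm{cl}\,\Delta_*$,

(b) *the chain condition holds at $p$,*

(c) $\mathrm{sol}(p)$ *consists of exactly one point.*

Two more lemmas are needed, and both use known arguments. The first is the common-solution principle of Rohn and Kreslová [12] and of Ben-Tal and Nemirovski [1]. The second is the usual tilting argument; compare [11] and [3, Theorem 2.2].

**Lemma 3.1.** *Let $\varepsilon>0$. If a polyhedron $\Omega=\{x:Bx\ge d\}$ meets $\Delta(A',b')$ for every $p'\in\mathcal P_\varepsilon$, then it meets $\Delta_*$.*

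*Proof.* Every solution of the finite system

$$Bx\ge d,\qquad(a_i+\varepsilon e)^Tx\ge b_i+\varepsilon\beta\quad\bigl(1\le i\le m,\ (e,\beta)\in G_i\bigr)$$

belongs to $\Omega\cap\Delta_*$. Suppose that there is no solution. By Farkas' lemma, some nonnegative combination of these inequalities reads $0^Tx\ge1$. Let $\mu$ be the multiplier of $Bx\ge d$, and let $\lambda_i$ be the sum of the multipliers belonging to row $i$.

Let $(a_i',b_i')$ be the corresponding weighted mean of the pairs $(a_i+\varepsilon e,b_i+\varepsilon\beta)$, or $(a_i,b_i)$ if $\lambda_i=0$. Then $(D,A',c,b')\in\mathcal P_\varepsilon$ and

$$B^T\mu+\sum_i\lambda_ia_i'=0,\qquad d^T\mu+\sum_i\lambda_ib_i'=1 .$$

Thus $\Omega\cap\Delta(A',b')=\emptyset$, a contradiction. ∎

**Lemma 3.2.** *If $\mathrm{sol}(\cdot)$ is lower semicontinuous at $p$ relative to $\mathcal P$, then $\mathrm{sol}(p)$ is a singleton.*

*Proof.* The set $\mathrm{sol}(p)$ is nonempty by definition. Suppose that it contains distinct points $\bar x,\bar y$, and put $d=\bar y-\bar x$. If $\delta>0$ and $y\in\mathrm{sol}(D,A,c+\delta d,b)$, then

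$$f_p(y)+\delta d^Ty\le f_p(\bar x)+\delta d^T\bar x\le f_p(y)+\delta d^T\bar x .$$

So no such $y$ lies in the open half-space $\{x:d^Tx>d^T\bar x\}$, which contains $\bar y$. This contradicts lower semicontinuity. ∎

**Proof of Theorem 3.1.** Assume lower semicontinuity. Lemma 3.2 gives (c). Lemma 3.1, applied to arbitrarily small cubes centered at the solution, gives (a). All admissible problems near $p$ have solutions and hence are bounded below, so Theorem 2.1 gives (b).

Conversely, assume (a), (b) and (c), and let $\Omega$ be an open set meeting $\mathrm{sol}(p)$. By (c), $\mathrm{sol}(p)\subset\Omega$. Theorem 2.2 gives $\emptyset\ne\mathrm{sol}(p')\subset\Omega$ for all $p'\in\mathcal P$ near $p$. ∎

Theorems 3.1 and 2.2 together yield the following.

**Corollary 3.1.** *Relative to any set (1.1), lower semicontinuity of $\mathrm{sol}(\cdot)$ at $p$ implies upper semicontinuity at $p$.*

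*Remark 3.1.* Suppose that some feasible direction of $\mathcal D$ at $D$ is negative definite. Then for each $v\ne0$ there is $H\in\mathcal H$ with $v^THv<0$. So (C1) forces $v^TDv>0$ for all chains $v$ of length one. Conversely, this inequality implies (C1) for all chains and makes (C2) vacuous. For $(P_+)$ with $(A,b)$ free, $\Delta_*=\{x\ge0:Ax>b\}$, and this set is either empty or dense in the feasible set. Thus Theorem 3.1 contains [13, Theorem 3.1].

*Remark 3.2.* Suppose that $D$ and $A$ are fixed, as in [9], and that $\Delta(A,b)\neq\emptyset$. The chain condition then says that every $v\ne0$ with $Av\ge0$ satisfies $v^TDv\ge0$ and, in case of equality, $v^T(Dx+c)>0$ for all $x\in\Delta(A,b)$. Necessity follows from chains of length one. For sufficiency, apply Lemma 2.1 with all $(e_i,\beta_i)=0$. The vectors $x(t)-w$ give (C1), and the points $x(t)$ give (C2).

The criterion also becomes explicit in the next two situations.

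**Corollary 3.2.** *In $(P_+)$, let $D$ be fixed and let $A,c,b$ be free. The solution map is lower semicontinuous at $p$ if and only if*

(i) *the constraints are regular,*

(ii) *every nonzero $v\ge0$ with $Av\ge0$ and $v^TDv\le0$ is a local minimizer of $x^TDx$ on $\mathbf R^n_+$ and satisfies $c^Tv>0$,*

(iii) *the solution is unique.*

*Proof.* In view of the description of $\Delta_*$ in Remark 3.1, it suffices to show that (ii) is equivalent to the chain condition. Every nonempty chain $V$ releases all rows of $A$, so $0\in F(V)$.

Assume the chain condition, and let $v\ge0$ be a unit vector with $Av\ge0$ and $v^TDv\le0$. Then (C1) gives $v^TDv=0$, and (C2) with $w=0$ gives $c^Tv>0$. By Lemma 2.5, $x^TDx\ge0$ on $K_\varepsilon(\emptyset)$ for some $\varepsilon>0$. Since $\varphi_i^\emptyset(\varepsilon,v)>0$ for each row of $A$, this cone contains all $x\ge0$ near $v$. This proves (ii).

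Assume (ii), and let $V$ be a nonempty chain. If $v_1^TDv_1>0$, both (C1) and (C2) hold trivially. Otherwise $v_1$ is a local minimizer of $x^TDx$ on $\mathbf R^n_+$, so $v_1^TDv_1=0$ and $Dv_1\ge0$. For $w\in F(V)$, the curve of Lemma 2.1 satisfies $x(t)\ge0$ for large $t$, and $t^{-3/2}x(t)\to v_1$. Hence $x(t)^TDx(t)\ge0$ for large $t$, and Lemma 2.1(ii) gives (C1). If $v_1^TDV=0$, then

$$v_1^T(Dw+c)=v_1^TDx(t)+c^Tv_1>0,$$

which is (C2). ∎

**Corollary 3.3.** *Let $D$ be positive semidefinite, and let $\mathcal D$ and all $\mathcal A_i$ be affine subspaces. Take any chain $V^0$ with columns in $\ker D$ that has no proper extension within $\ker D$, and any chain $V^*$ that has no proper extension. Then $\mathrm{sol}(\cdot)$ is lower semicontinuous at $p$ relative to $\mathcal P$ if and only if* (a) *and* (c) *hold and*

$$(V^0)^THV^*=0\qquad\text{for all }H\in\mathcal H.\tag{3.1}$$

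*Proof.* Let $V$ be a chain. If $i\in I(V)$, then $e^TV\preceq0$ for all $e$ in the cone generated by $E_i$, and this cone is a subspace. Therefore

$$I(V)=\{i:\ a_i^TV=0\text{ and }e^TV=0\text{ for all }e\in E_i\}.$$

Suppose that $V$ has its columns in a subspace $U$ and has no proper extension within $U$. We claim that every chain $(w_1,\dots,w_s)$ in $U$ lies in $\mathrm{span}\,V$. If $w_1,\dots,w_{j-1}\in\mathrm{span}\,V$, then $I(V)\subset I(w_1,\dots,w_{j-1})$, so $a_i^Tw_j\ge0$ for $i\in I(V)$. By (2.1), a nonzero component of $w_j$ orthogonal to $\mathrm{span}\,V$ would give a proper extension of $V$ within $U$. The claim follows by induction.

Assume (C1). Extend $V^0$ to a chain $W$ with no proper extension. By the claim, $\mathrm{span}\,W=\mathrm{span}\,V^*$. Since $(V^0)^TD=0$, property (C1) gives $(V^0)^THW\succeq0$ for all $H$ in the cone generated by $\mathcal H$. This cone is a subspace, so (3.1) follows.

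Conversely, assume (c) and (3.1). Let $W=(w_1,\dots,w_s)$ be a nonempty chain, and let $j\ge0$ be largest with $w_1,\dots,w_j\in\ker D$. By the claim and (3.1), the first $j$ rows and columns of $W^T(D+\delta H)W$ vanish. If $j<s$, the next diagonal entry is positive for small $\delta$. This proves (C1). If $w_1^TDW=0$, then $Dw_1=0$. The unique solution $\bar x$ then satisfies

$$0<f_p(\bar x+w_1)-f_p(\bar x)=c^Tw_1,$$

which proves (C2). Now apply Theorem 3.1. ∎

The perturbed problems in Corollary 3.3 need not be convex. By (2.1), the two chains in (3.1) can be built one column at a time by solving linear inequalities.

The first example below shows that chains of length $n$ are needed in Theorem 3.1. The second shows that $F(V)$ cannot be replaced by $\Delta(A,b)$ in (C2).

**Example 3.1.** For $n\ge2$, minimize $x_1+\dots+x_{n-1}+2x_n-x_n^2$ subject to

$$x\ge0,\qquad u_jx_j-x_{j+1}\ge-1\quad(j=1,\dots,n-1).$$

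Only $c$ and the coefficients $u_j$ are perturbed, and nominally $u_j=0$. The unique solution is $0\in\Delta_*$. By (2.1), the chains are exactly the initial segments of the standard basis. Those of length $1\le r<n$ satisfy (C1) and (C2), because $V^TDV=0$, $Dv_1=0$ and $c^Tv_1=1$. The chain of length $n$ gives

$$V^TDV=\mathrm{diag}(0,\dots,0,-2)\prec0,$$

so lower semicontinuity fails.

If any one coefficient $u_s$ is fixed at $0$, no chain is longer than $s$, and the solution map becomes lower semicontinuous. The strict copositivity condition of [13] fails in all these cases.

**Example 3.2.** For $\theta>1$, minimize $2x_1+x_2-x_1x_2$ subject to

$$x\ge0,\qquad x_2\le\theta,\qquad ux_1-x_2\ge-1 .$$

Only $c$ and $u$ are perturbed, and nominally $u=0$. Again $0\in\Delta_*$ is the unique solution. The only nonempty chain is $v=(1,0)^T$, with

$$v^TDv=0,\qquad F(v)=\{w:0\le w_2\le\theta\},\qquad v^T(Dw+c)=2-w_2 .$$

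So the solution map is lower semicontinuous exactly when $\theta<2$, although the nominal objective and feasible set do not depend on $\theta$.

*Remarks.* Theorem 3.1 assumes that $c$ is free and that the rows vary independently. If $c$ is fixed, uniqueness is no longer necessary, as one sees by fixing all the data. Coupled rows, including a perturbed equation written as two inequalities, are not covered either.

Coupling changes the nature of the question. Let $q(u)=\sum_{0<|\alpha|\le d}q_\alpha u^\alpha$ be any polynomial vanishing at $0$. Introduce variables $z$ and $y_\alpha$ for $|\alpha|\le d$. Impose $y_\alpha=u^\alpha y_0$ through equations of the form $y_\alpha=u_jy_{\alpha'}$, whose coefficients are affine in $u$. Minimize $y_0+2z-z^2$ subject to these equations and

$$y_0\ge0,\qquad 0\le z\le1+\sum_{\alpha\ne0} q_\alpha y_\alpha .$$

If $q(u)>0$, this problem is unbounded below. If $q(u)\le0$ and $u$ is small, its only solution is $0$, also after a small change of $c$. The solution map is therefore lower semicontinuous in $(u,c)$ at the nominal data, with $u=0$, exactly when $0$ is a local maximizer of $q$. A criterion for arbitrary affine couplings would thus have to include a test for local maxima of arbitrary polynomials.
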